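\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbb A}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\bW}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\bp}{\mathbf p}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Identification of stochastic heat equations with bounded\\
nonlinearities from one dynamical boundary point}
\author{Claude}
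\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a semilinear heat equation on an interval, driven by multiplicative space-time white noise, with dynamical boundary conditions and a noisy control at one endpoint. The reaction term $f(t,x,u)$ and the noise intensity $g(t,x,u)\ge0$ are bounded, Lipschitz in $u$ and only measurable in $(t,x)$. We prove that the joint law of the input and of the boundary value at that endpoint determines $f$, $g$, the linear part and the square integrable initial law. The only ambiguity is an explicit deterministic translation of the state, which disappears when $f(t,x,0)$ is known. For time independent coefficients we draw two consequences. If $f(x,0)=0$, one infinitely long boundary record identifies the coefficients almost surely, under any known bounded control. Moreover, the filter of the interior state forgets its prior, provided the true initial law is absolutely continuous with respect to that prior.

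\smallskip
\noindent{\it Keywords}: stochastic heat equation, dynamical boundary conditions, boundary control, inverse problems, nonlinear filtering.
\end{abstract}

\section{Setting of the problem}

We study a nonlinear diffusion in an interval whose two endpoints carry a mass and follow their own stochastic dynamics. The interior is perturbed by a space-time white noise. A controller acts at one endpoint through a noisy channel and measures the solution at the same point.

Equations of this kind were studied by Chueshov and Schmalfuss \cite{CS}. The control problem is due to Bonaccorsi, Confortola and Mastrogiacomo \cite{BCM}, who obtained an optimal feedback from the theory of Fuhrman and Tessitore \cite{FT}. To apply that feedback one needs the interior coefficients and the interior state. Boundary control, however, is typically used when the interior is out of reach. We ask what the controller can find out about the interior from the boundary, and we answer this question for the bounded Lipschitz coefficients of \cite{BCM}.

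For $t\in[0,T]$ and $x\in(0,1)$ the equations are
\begin{equation}\label{model}
\begin{cases}
\partial_tu=\partial_x^2u-q(x)u+f(t,x,u)+g(t,x,u)\dot W(t,x),\\
\dot v_0=-b_0v_0+\partial_xu(t,0)+h_0(t)\,[z(t)+\dot V_0(t)],\\
\dot v_1=-b_1v_1-\partial_xu(t,1)+h_1(t)\,\dot V_1(t),\\
v_0(t)=u(t,0),\qquad v_1(t)=u(t,1).
\end{cases}
\end{equation}
Here $\dot W$ is a space-time white noise, $V_0$ and $V_1$ are Brownian motions, the three are independent, and $z$ is a bounded predictable control. The model of \cite{BCM} has $q=0$ and a second control at $x=1$, which we shall not need.

The state $\bu=(u,v_0,v_1)$ belongs to $\cX=L^2(0,1)\times\R^2$, with norm $|\cdot|$. We identify $\cX$ with $L^2([0,1],\mu)$, where $\mu=\mathrm dx+\delta_0+\delta_1$. Functions given only on $(0,1)$ are set equal to zero at the endpoints. We write $M_\bw$ for multiplication by $\bw$ and $\bp$ for the indicator of $\{0\}$, so that $v_0=\ip\bu\bp$. The matrix operator $\bA$ acts on functions $\phi\in H^2(0,1)$, taken with their boundary values, by
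\[
\bA\phi=\big(\phi''-q\phi,\ \ \phi'(0)-b_0\phi(0),\ \ -\phi'(1)-b_1\phi(1)\big).
\]
Put $\bF(t,\bu)=(f(t,\cdot,u),0,0)$ and $\bW=(W,V_0,V_1)$, and let $\bG(t,\bu)$ be multiplication by $(g(t,\cdot,u),h_0(t),h_1(t))$. Then \eqref{model} stands for the equation
\begin{equation}\label{abstract}
\mathrm d\bu=\big[\bA\bu+\bF(t,\bu)+h_0(t)z(t)\bp\big]\dd t+\bG(t,\bu)\dd\bW,
\end{equation}
understood in the mild sense. We denote its solution by $\bu^z$, and by $\bu$ when $z=0$.

\begin{assumptionA}
\begin{enumerate}
\item[]
\item[(i)] $b_0,b_1>0$ and $0\le q\in L^\infty(0,1)$.
\item[(ii)] $f$ and $g$ are measurable, bounded, and Lipschitz in $u$ uniformly in $(t,x)$, and $g\ge0$.
\item[(iii)] $h_0$ and $h_1$ are bounded and measurable, $h_0>0$ and $h_1\ge0$.
\item[(iv)] The initial state is independent of $\bW$, and its law $\nu$ has a finite second moment.
\end{enumerate}
\end{assumptionA}

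The signs of $g$ and $h_1$ are a normalization, since they can be absorbed in the noise. Both functions may vanish. A \emph{system} is a collection $\Sigma=(q,b_0,b_1,h_0,h_1,f,g,\nu)$ satisfying Assumption A. Coefficients which agree for almost every $(t,x)$ and every $u$ are identified. The \emph{record} is the pair $(Y,v_0^z)$ formed by the total input
\[
Y(t)=\int_0^tz(s)\dd s+V_0(t)
\]
and by the boundary value. When $b_0$ and $h_0$ are known, recording $(Y,v_0^z)$ amounts to recording the value and the time integrated flux at $x=0$. The noises $W$ and $V_1$ are never observed.

One modification of a system cannot be detected in the record. We call $\theta\in C([0,T];\cX)$ a \emph{gauge} if, for some $\sigma\in L^\infty((0,T)\times(0,1))$,
\begin{equation}\label{gauge}
\theta(t)=e^{t\bA}\theta(0)+\int_0^te^{(t-s)\bA}\sigma(s)\dd s,\qquad \ip{\theta(t)}\bp=0,\qquad t\in[0,T].
\end{equation}
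For instance, every $\theta\in C_c^\infty((0,T)\times(0,1))$ is a gauge. Let $\Sigma^\theta$ be the system obtained from $\Sigma$ by translating $\nu$ by $\theta(0)$ and replacing $f$ and $g$ by
\[
f(t,x,u-\theta(t,x))+\sigma(t,x)\qquad\text{and}\qquad g(t,x,u-\theta(t,x)).
\]
Its solution is $\bu^z+\theta$, which has the same record as $\bu^z$.

We also consider the control problems which involve only the endpoint $x=0$. Fix $\varepsilon>0$. For $\ell$ bounded and measurable on $[0,T]\times[-\varepsilon,\varepsilon]$, and $\Phi$ bounded and continuous on $C([0,T])$, let
\[
\mathcal V_\Sigma(\ell,\Phi)=\inf\ \E\Big[\int_0^T\ell(t,z(t))\dd t+\Phi(v_0^z)\Big].
\]
As in \cite{BCM}, the problem is posed in the weak sense: the infimum is over all stochastic bases and all predictable controls with $|z|\le\varepsilon$.

Our main result is that gauges are the only obstruction. Throughout, a tilde marks the objects attached to a second system.

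\begin{theorem}\label{main}
Let $T,\varepsilon>0$ and let $\Sigma,\tilde\Sigma$ satisfy Assumption A on $[0,T]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For $z=0$, the records $(V_0,v_0)$ and $(V_0,\tilde v_0)$ have the same law.
\item[(ii)] For every deterministic control with $|z|\le\varepsilon$, the processes $v_0^z$ and $\tilde v_0^z$ have the same law.
\item[(iii)] $\mathcal V_\Sigma=\mathcal V_{\tilde\Sigma}$.
\item[(iv)] $\tilde\Sigma=\Sigma^\theta$ for some gauge $\theta$.
\end{enumerate}
If $f(\cdot,\cdot,0)=\tilde f(\cdot,\cdot,0)$, these conditions hold if and only if $\Sigma=\tilde\Sigma$.
\end{theorem}

In particular, when $f(\cdot,\cdot,0)$ is known, the law of the record determines the whole state equation. It therefore determines the value function and the optimal feedbacks of any control problem for it, including problems whose cost depends on the interior.

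A system is \emph{autonomous} if $f,g,h_0,h_1$ do not depend on $t$; we then consider it on $[0,\infty)$. In this case one trajectory can replace the law. The control enters through the process
\[
L(t)=\exp\Big(-\int_0^tz\dd Y+\frac12\int_0^tz^2\dd s\Big),
\]
which is built from $z$ and $Y$ alone and equals $1$ when there is no control.

\begin{theorem}\label{single}
There is a map $\mathcal R$ on $C([0,\infty);\R^3)$ with the following property. For every autonomous system satisfying Assumption A and $f(\cdot,0)=0$, and for every bounded predictable control $z$,
\[
\mathcal R(Y,v_0^z,L)=(q,b_0,b_1,h_0,h_1,f,g)\qquad\text{almost surely.}
\]
\end{theorem}

The control may be any bounded feedback, so no separate exploration is needed. This contrasts with the adaptive control of Markov chains, where a feedback can prevent identification \cite{BV}.

The last result concerns the estimation of the state. Let $(\cY_t)$ be the filtration generated by the record.

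\begin{theorem}\label{filter}
Let $\bu^z$ solve, under a probability $\PP'$, an autonomous system satisfying Assumption A with initial law $\nu'$. Suppose that $z$ is bounded and $(\cY_t)$-predictable. Let $\nu\ll\nu'$ be a law with finite second moment and put $\PP=\frac{\mathrm d\nu}{\mathrm d\nu'}(\bu^z(0))\,\PP'$. If $\pi_t$ and $\pi_t'$ are the conditional laws of $\bu^z(t)$ given $\cY_t$ under $\PP$ and $\PP'$, then
\[
\lim_{t\to\infty}\E\,|\pi_t(\varphi)-\pi_t'(\varphi)|=0\qquad\text{for every }\varphi\in C_b(\cX),
\]
the expectation being taken under $\PP$.
\end{theorem}

The idea of the proof of Theorem \ref{main} is the following. Since the control enters together with a noise, the law of the record contains the response to controls of any size. Suitable large controls, switched on at a time $\tau$, average out the dependence of $f$ and $g$ on the state. From then on the boundary sees the state $\bu(\tau)$ through a linear equation with an unknown Gaussian noise. That noise is white in space, and this allows us to separate it from $\bu(\tau)$ by unique continuation in two space variables. We thus obtain the law of the whole state at every time, up to a translation, and these laws determine $f$ and $g$.

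Uniqueness of nonlinear realizations in finite dimensions goes back to Sussmann \cite{Sus}. For deterministic semilinear parabolic equations, the recovery of the reaction term was studied by Isakov \cite{Isa} and by Kian and Uhlmann \cite{KU}. The gauge was noticed by Sun \cite{Sun} for elliptic equations. Kian, Liimatainen and Lin \cite{KLL} determine its parabolic counterpart in dimension at least two, for terms analytic in $u$. These works linearize the equation along a solution. In our case the linearized equation has random coefficients driven by an unobserved noise, and we proceed differently. For a linear deterministic cable with a dynamical endpoint see \cite{AB}. Inverse problems for stochastic equations are surveyed in \cite{LZ}, while the reaction term and the noise intensity are estimated in \cite{HT} and \cite{Cho} from observations of the interior. We know of no earlier result which recovers general nonlinear coefficients of an equation with space-time white noise from boundary data.

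Probing a nonlinear system with white noise is an idea of Wiener \cite{Wie}. Averaging a nonlinearity by an added signal is known in control engineering as dither \cite{ZS}. The passage from observability to filter stability is due to van Handel \cite{vH} and rests on the merging argument of Blackwell and Dubins \cite{BD}; the new ingredient of Theorem \ref{filter} is the observability given by Theorem \ref{main}. Filter stability in infinite dimensions was obtained in \cite{TvH} from ergodicity of the signal and nondegeneracy of the observations, neither of which is used here.

\section{Properties of the matrix operator}

The operator $-\bA$ is associated with the form
\[
a(\phi,\phi)=\int_0^1(\phi'^2+q\phi^2)\dd x+b_0\phi(0)^2+b_1\phi(1)^2,\qquad\phi\in H^1(0,1),
\]
and it is self-adjoint with compact resolvent. This is proved in \cite[Section 2]{BCM} for $q=0$, and $q$ is a bounded perturbation. Since $b_0>0$, the form is equivalent to the squared $H^1$ norm. Let $(e_j)$ be an orthonormal basis of $\cX$ with $\bA e_j=-\lambda_je_j$ and $0<\lambda_1\le\lambda_2\le\dots$. We put $S_t=e^{t\bA}$ and
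\[
k(t,x)=(S_t\bp)(x)=\sum_je^{-\lambda_jt}e_j(0)e_j(x),\qquad
\psi^z(t,x)=\int_0^tk(t-s,x)h_0(s)z(s)\dd s .
\]
Thus $\psi^z$ is the response of the linear deterministic system to the control $z$. A \emph{rational interval} is an interval with rational endpoints.

\begin{lemma}\label{spectral}
\begin{enumerate}
\item[]
\item[(a)] The eigenvalues are simple, $e_j(0)\ne0$, and $\lambda_j\ge cj^2$ for some $c>0$.
\item[(b)] For $t>0$ and $\bw\in\cX$,
\[
\|S_t\bw\|_\infty+\|S_tM_\bw\|_{HS}\le Ct^{-1/4}|\bw|,\qquad
|S_t\bw|\le Ct^{-1/4}\|\bw\|_{L^1(\mu)} .
\]
\item[(c)] For every open interval $J\subset(0,\infty)$, the vectors $S_t\bp$, $t\in J$, span a dense subspace of $\cX$.
\item[(d)] For all but finitely many $x$ and for every $t\in(0,T]$, each open interval contained in $(0,t)$ contains a rational interval $I$ with $\psi^{1_I}(t,x)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An eigenfunction solves $e''=(q-\lambda)e$ with $e'(0)=(b_0-\lambda)e(0)$, so it is determined by $e(0)$. This gives the first two claims. As $H^1_0$ has codimension two in $H^1$, the min-max principle gives $\lambda_{j+2}\ge\pi^2j^2$.

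(b) We have $\|\phi\|_\infty^2\le C|\phi|\,a(\phi,\phi)^{1/2}$ and $a(S_t\bw,S_t\bw)\le|\bw|^2/t$. This proves the bound on $\|S_t\bw\|_\infty$. That bound means that $\sum_j(S_te_j)(x)^2\le Ct^{-1/2}$ for every $x$, and integrating against $\bw^2\dd\mu$ gives the Hilbert--Schmidt bound. The last inequality follows by duality.

(c) Let $\bw$ be orthogonal to these vectors. Then $\sum_je^{-\lambda_jt}e_j(0)\ip\bw{e_j}$ vanishes on $J$, and by analyticity on $(0,\infty)$. Letting $t\to\infty$ and using (a), we find successively that all the coefficients $\ip\bw{e_j}$ vanish.

(d) The zeros of $e_1$ are simple, hence finitely many. If $e_1(x)\neq0$, then $k(\cdot,x)$ is a nonzero analytic function on $(0,\infty)$, so $k(t-s,x)h_0(s)\ne0$ for almost every $s<t$. Its integrals over the rational subintervals of a given interval cannot all vanish.
\end{proof}

\subsection*{Determining the linear part}

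We use two results of Simon \cite[Corollary 4.2 and Theorem 1.2]{Sim}. For $\kappa>0$, let $w_0$ solve $w''=(\kappa^2+q)w$ with $w_0(0)=1$ and $w_0(1)=0$, and put $m_q(\kappa)=w_0'(0)$. The first result is that $m_q(\kappa)=-\kappa+o(1)$ as $\kappa\to\infty$. The second is that $m_q-m_{\tilde q}=O(e^{-2\kappa})$ implies $q=\tilde q$ almost everywhere in $(0,1)$.

\begin{lemma}\label{linear}
If $\psi^z(t,0)=\tilde\psi^z(t,0)$ for all $t\le T$ and all bounded deterministic $z$, then the two systems have the same $q$, $b_0$, $b_1$ and $h_0$.
\end{lemma}

\begin{proof}
For almost every $s$ and all rational $t\in(s,T)$ we have $k(t-s,0)h_0(s)=\tilde k(t-s,0)\tilde h_0(s)$. Both kernels tend to $1$ as $t\downarrow s$, so $h_0=\tilde h_0$. By analyticity, $k(\cdot,0)=\tilde k(\cdot,0)$ on $(0,\infty)$.

The Laplace transform of $k(\cdot,0)$ at $\kappa^2$ is $w(0)>0$, where $w=(\kappa^2-\bA)^{-1}\bp$ solves
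\[
w''=(\kappa^2+q)w,\qquad(\kappa^2+b_0)w(0)-w'(0)=1,\qquad(\kappa^2+b_1)w(1)+w'(1)=0 .
\]
Let $w_1$ solve the same differential equation with $w_1(0)=0$ and $w_1(1)=1$. Then $w=w(0)w_0+w(1)w_1$, and $w_0'(1)=-w_1'(0)$ because the Wronskian is constant. Therefore
\begin{equation}\label{weyl}
\frac1{w(0)}=\kappa^2+b_0-m_q(\kappa)-\frac{w_1'(0)^2}{\kappa^2+b_1+w_1'(1)} .
\end{equation}
By the maximum principle $0\le w_1(x)\le\sinh(\kappa x)/\sinh\kappa$. Hence $0<w_1'(0)\le\kappa/\sinh\kappa$ and $w_1'(1)\ge0$, and the last term in \eqref{weyl} is $O(e^{-2\kappa})$. The left side is the same for both systems. Simon's first result gives $b_0=\tilde b_0$, the second then gives $q=\tilde q$, and \eqref{weyl} finally gives $b_1=\tilde b_1$.
\end{proof}

\subsection*{A uniqueness property of the Lyapunov equation}

We need the following unique continuation theorem.

\medskip
\noindent{\bf (UC)} \emph{Let $\mathcal O\subset\R^n$ be open and connected, let $J$ be an open interval, and let $w\in L^2(J\times\mathcal O)$ solve $\partial_tw-\Delta w=cw$ in the sense of distributions, with $c\in L^\infty(J\times\mathcal O)$. If $w$ vanishes on $J\times\mathcal O'$ for some nonempty open $\mathcal O'\subset\mathcal O$, then $w=0$.}

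\medskip
\noindent This is \cite[Theorem 1.1]{SS}. The local $L^2_tH^2_x$ regularity required there follows from interior parabolic regularity.

\begin{proposition}\label{lyapunov}
Let $D_\tau$ be a symmetric Hilbert--Schmidt operator on $\cX$, let $d$ be a bounded measurable function on $(\tau,T)\times[0,1]$, and put
\[
D(t)=S_{t-\tau}D_\tau S_{t-\tau}+\int_\tau^tS_{t-s}M_{d(s)}S_{t-s}\dd s .
\]
If $D(t)\bp=0$ for all $t\in(\tau,T)$, then $D_\tau=0$ and $d=0$ almost everywhere for $\mathrm dt\otimes\mu$.
\end{proposition}

\begin{proof}
By Lemma \ref{spectral}(b), $D(t)$ is bounded in the Hilbert--Schmidt norm. It therefore has a symmetric kernel $D(t,x,y)$ in $L^2(\mathrm dt\otimes\mu\otimes\mu)$. For $\phi,\chi\in H^2(0,1)$ the function $\ip{D(t)\chi}\phi$ is absolutely continuous, and
\begin{equation}\label{weakD}
\frac{\mathrm d}{\mathrm dt}\ip{D\chi}\phi=\ip{D\bA\chi}\phi+\ip{D\chi}{\bA\phi}+\int d(t,\cdot)\,\phi\chi\dd\mu .
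\end{equation}

Fix $c\in(0,1)$. Take $\phi\in C_c^\infty(c,1)$, and let $\chi$ be the restriction to $[0,1]$ of a function in $C_c^\infty(-1,c)$. The last term in \eqref{weakD} vanishes. The components of $\chi$ and $\bA\chi$ at $0$ do not contribute, because $D\bp=0$. Define $w(t,x,y)=D(t,x,y)$ for $y>0$ and $w=0$ for $y\le0$, and extend $q$ by zero. Then \eqref{weakD} says that
\[
\partial_tw=\partial_x^2w+\partial_y^2w-(q(x)+q(y))w\qquad\text{in }(\tau,T)\times(c,1)\times(-1,c).
\]
By (UC), $w=0$. Since $c$ is arbitrary and the kernel is symmetric, it vanishes almost everywhere in $(\tau,T)\times(0,1)^2$. By continuity in $t$, we get $\ip{D(t)\chi}\phi=0$ for every $t$, whenever $\phi,\chi\in\cX$ have zero boundary components.

It remains to treat the endpoint $1$; let $\bp_1$ be its indicator. Given $\chi\in C_c^\infty(0,1)$, choose a smooth $\eta$ supported to the right of the support of $\chi$, with $\eta(1)=0$ and $\eta'(1)=-1$. With $\phi=\eta$, \eqref{weakD} reduces to $\ip{D\chi}{\bp_1}=0$. Hence $D(t)=\beta(t)\,\bp_1\otimes\bp_1$ for a scalar function $\beta$. Taking $\phi,\chi\in C_c^\infty(0,1)$ in \eqref{weakD}, we find $d=0$ in $(\tau,T)\times(0,1)$. Taking $\phi=\eta$ and $\chi\equiv1$, we find $\beta=0$. Thus $D\equiv0$, so $D_\tau=0$, and \eqref{weakD} shows that $d$ also vanishes at both endpoints.
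\end{proof}

\section{The abstract problem under large controls}

Lemma \ref{spectral}(b) gives the estimates on $S_t\bG$ which are used in \cite[Section 3]{BCM}. As there, by \cite[Theorem 5.3.1]{DZ}, equation \eqref{abstract} has a unique mild solution. It has continuous paths, it is unique in law, and it satisfies the weak form of the equation against test functions in $H^2(0,1)$. For two solutions $\bu^z$ and $\hat\bu^{\hat z}$ with the same coefficients and noise, Gronwall's lemma gives
\begin{equation}\label{stability}
\sup_{t\le T}\E|\bu^z(t)-\hat\bu^{\hat z}(t)|^2\le C_T\,\E\Big(|\bu^z(0)-\hat\bu^{\hat z}(0)|^2+\int_0^T|z-\hat z|^2\dd t\Big).
\end{equation}

We first collect estimates which use only the boundedness of the coefficients. Put
\[
|\bw|_*^2=\sum_jj^{1/2}\ip\bw{e_j}^2 .
\]
The closed balls of this norm are compact in $\cX$.

\begin{lemma}\label{conv}
Let $\alpha,\beta$ be predictable processes whose values are functions on $[0,1]$ bounded by $K$, and let
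\[
\rho(t)=\int_\tau^tS_{t-s}\alpha(s)\dd s+\int_\tau^tS_{t-s}M_{\beta(s)}\dd\bW(s).
\]
The following hold, with $C$ depending only on $K$ and $\bA$.
\begin{enumerate}
\item[(a)] $\E|\rho(t)|_*^4\le C$ for all $t\ge\tau$.
\item[(b)] The laws of all such processes form a tight family on $L^2(\tau,T;\cX)$.
\item[(c)] If $0<t-\tau\le1$, then $\E\,\rho(t,x)^2\le C(t-\tau)^{1/2}$ for almost every $x\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Burkholder's inequality, for $\phi\in\cX$,
\begin{equation}\label{bdg}
\|\ip{\rho(t)}\phi\|_{L^4(\Omega)}\le C\int_0^{t-\tau}|S_s\phi|\dd s+C\Big(\int_0^{t-\tau}|S_s\phi|^2\dd s\Big)^{1/2}.
\end{equation}
For $\phi=e_j$ the right side is at most $C/j$, and (a) follows from Minkowski's inequality.

Each coordinate $\rho_j=\ip\rho{e_j}$ satisfies $\E|\rho_j(t)-\rho_j(s)|^4\le C_j|t-s|^2$ on $[\tau,T]$, so its laws are tight in $C([\tau,T])$. Moreover $\E\sum_{j>N}\rho_j(t)^2\le C/N$. These two facts give (b).

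By Lemma \ref{spectral}(b), the right side of \eqref{bdg} is at most $C(t-\tau)^{1/4}\|\phi\|_{L^1(\mu)}$ when $t-\tau\le1$. Let $\phi$ be the normalized indicator of an interval shrinking to $x$. Lebesgue's differentiation theorem and Fatou's lemma give (c).
\end{proof}

Fix $\tau\in[0,T)$ and put $Q=(\tau,T)\times(0,1)$. The next lemma constructs the controls that remove the nonlinearities. It requires neither a limit as $u\to\infty$ nor any continuity in $(t,x)$.

\begin{lemma}\label{average}
Let a finite family of bounded measurable functions $F(\xi,u)$ on $Q\times\R$ be given, each Lipschitz in $u$ uniformly in $\xi$. There are bounded deterministic controls $z_n$ vanishing on $[0,\tau]$, and functions $\bar F\in L^\infty(Q)$, such that for every $F$ in the family and every $c\in\R$
\[
F(\cdot,\psi^{z_n}+c)\to\bar F\qquad\text{weakly$^*$ in }L^\infty(Q).
\]
The limit does not depend on $c$.
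\end{lemma}

\begin{proof}
We choose the controls at random. Enumerate the rational subintervals $I_j$ of $(\tau,T)$, and let $\gamma_j$ be independent standard Gaussian variables on an auxiliary probability space. The function $\zeta=\sum_j2^{-j}\gamma_j1_{I_j}$ is almost surely bounded, and
\[
\Psi=\psi^\zeta=\sum_j2^{-j}\gamma_j\psi^{1_{I_j}}
\]
is a Gaussian field.

For almost every pair $\xi=(t,x)$, $\xi'=(t',x')$ in $Q$, the vector $(\Psi(\xi),\Psi(\xi'))$ has a density $H$ on $\R^2$. Indeed, by symmetry we may assume $t'<t$. Lemma \ref{spectral}(d) gives $I_j\subset(t',t)$ with $\psi^{1_{I_j}}(\xi)\ne0$, while $\psi^{1_{I_j}}(\xi')=0$ because this control acts after time $t'$. It also gives $I_l\subset(\tau,t')$ with $\psi^{1_{I_l}}(\xi')\ne0$. So the covariance matrix has rank two.

Put $\Delta_n(\xi)=F(\xi,n\Psi(\xi)+c)-F(\xi,n\Psi(\xi))$. A translation in the first variable of $H$ gives
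\[
|\E\,\Delta_n(\xi)\Delta_n(\xi')|\le2\|F\|_\infty^2\int_{\R^2}|H(y-c/n,y')-H(y,y')|\dd y\dd y'\longrightarrow0 .
\]
By dominated convergence, $\E(\int_Q\Delta_n\chi)^2\to0$ for every $\chi\in L^1(Q)$.

Along a subsequence, $\int_Q\Delta_n\chi\to0$ almost surely for every $F$, every rational $c$ and every $\chi$ in a countable dense subset of $L^1(Q)$. Fix a bounded realization of $\zeta$ for which this holds, and put $z_n=n\zeta$. Along a further subsequence, each $F(\cdot,n\Psi)$ has a weak$^*$ limit $\bar F$. This proves the claim for rational $c$, and the Lipschitz bound extends it to every $c$.
\end{proof}

\begin{proposition}\label{limit}
Let $z_n$ be given by Lemma \ref{average} for a family containing $f$ and $g^2$. Denote their limits by $\bar f$ and $\bar g^2$, with $\bar g\ge0$, and let $\bar\bG(s)$ be multiplication by $(\bar g(s),h_0(s),h_1(s))$. Put
\begin{equation}\label{limiteq}
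\bw(t)=S_{t-\tau}\bu(\tau)+\int_\tau^tS_{t-s}\bar f(s)\dd s+\int_\tau^tS_{t-s}\bar\bG(s)\dd\bW(s).
\end{equation}
Then the finite dimensional laws of $v_0^{z_n}-\psi^{z_n}(\cdot,0)$ on $[\tau,T]$ converge to those of $\ip\bw\bp$.
\end{proposition}

\begin{proof}
Let $\br_n=\bu^{z_n}-\psi^{z_n}$, with interior component $r_n$. Since $z_n=0$ on $[0,\tau]$, we have $\br_n(t)=S_{t-\tau}\bu(\tau)+\rho_n(t)$, where $\rho_n$ is as in Lemma \ref{conv} with $K$ independent of $n$. So the laws of $r_n$ are tight in $L^2(Q)$.

For $F\in\{f,g^2\}$ and $\chi\in L^1(Q)$, consider the functionals
\[
\Gamma_n(r)=\int_QF(\xi,\psi^{z_n}(\xi)+r(\xi))\,\chi(\xi)\dd\xi,\qquad r\in L^2(Q).
\]
They are equicontinuous, since $|\Gamma_n(r)-\Gamma_n(r')|\le C\int_Q\min(1,|r-r'|)\,|\chi|$. By Lemma \ref{average} they converge to the constant $\int_Q\bar F\chi$ at every simple function $r$. Hence they converge to it uniformly on compact sets, and by tightness
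\begin{equation}\label{inprob}
\int_QF(\xi,u^{z_n}(\xi))\,\chi(\xi)\dd\xi\longrightarrow\int_Q\bar F\chi\qquad\text{in probability.}
\end{equation}

Take finitely many $t_j\in[\tau,T]$ and $a_j\in\R$, and set
\begin{equation}\label{adjoint}
\varphi(s)=\sum_ja_j1_{\{s\le t_j\}}S_{t_j-s}\bp .
\end{equation}
Then $\sum_ja_j\ip{\br_n(t_j)}\bp=X+B_n+N_n$, where
\[
X=\ip{\bu(\tau)}{\varphi(\tau)},\qquad B_n=\int_Qf(\cdot,u^{z_n})\varphi,\qquad
N_n=\int_\tau^T\ip{\bG(s,\bu^{z_n})\varphi(s)}{\mathrm d\bW(s)} .
\]
The last integral has quadratic variation $C_n=\int_\tau^T|\bG(s,\bu^{z_n})\varphi(s)|^2\dd s$. The variables $B_n$ and $C_n$ are uniformly bounded. By \eqref{inprob} they converge in probability to the constants $\bar B=\int_Q\bar f\varphi$ and $\bar C=\int_\tau^T|\bar\bG\varphi|^2\dd s$. Since $\E[e^{iN_n+C_n/2}\,|\,\cF_\tau]=1$, we obtain
\[
\E\,e^{i(X+B_n+N_n)}=\E\big[e^{iX}\,e^{iN_n+C_n/2}\,e^{iB_n-C_n/2}\big]\longrightarrow e^{i\bar B-\bar C/2}\,\E\,e^{iX}.
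\]
The limit equals $\E\exp\big(i\sum_ja_j\ip{\bw(t_j)}\bp\big)$.
\end{proof}

\section{The identification problem}

We proceed in two steps. First we pass from the boundary to the law of the state at each time, and then from these laws to the coefficients.

\begin{proposition}\label{states}
Suppose that $v_0^z$ and $\tilde v_0^z$ have the same law for every bounded deterministic $z$. Then the two systems have the same $q,b_0,b_1,h_0,h_1$. Moreover $\theta(t)=\E\tilde\bu(t)-\E\bu(t)$ is a gauge, and $\tilde\bu(t)$ has the law of $\bu(t)+\theta(t)$ for every $t\in[0,T)$.
\end{proposition}

\begin{proof}
Since $f$ is bounded, $\E v_0^{nz}(t)=n\psi^z(t,0)+O(1)$ as $n\to\infty$, and likewise for $\tilde\Sigma$. By Lemma \ref{linear} the systems share $q,b_0,b_1,h_0$, and therefore $S_t$ and $\psi^z$. Taking expectations in the mild equations, we see that $\theta$ satisfies \eqref{gauge} with
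\[
\sigma(t,x)=\E\tilde f(t,x,\tilde u(t,x))-\E f(t,x,u(t,x)).
\]

Fix $\tau\in[0,T)$ and apply Lemma \ref{average} to the family $f,g^2,\tilde f,\tilde g^2$. Let $\bw$ and $\tilde\bw$ be the two processes \eqref{limiteq}. By hypothesis and Proposition \ref{limit}, $\ip\bw\bp$ and $\ip{\tilde\bw}\bp$ have the same finite dimensional laws.

The stochastic integral in \eqref{limiteq} is Gaussian and independent of $\bu(\tau)$. So the covariance operator of $\bw(t)$ is
\[
R(t)=S_{t-\tau}R(\tau)S_{t-\tau}+\int_\tau^tS_{t-s}\bar\bG(s)^2S_{t-s}\dd s,
\]
where $R(\tau)$ is of trace class. For $t<t'$, the covariance of $\ip{\bw(t)}\bp$ and $\ip{\bw(t')}\bp$ is $\ip{R(t)\bp}{S_{t'-t}\bp}$. It is the same for both systems, so Lemma \ref{spectral}(c) gives $(\tilde R(t)-R(t))\bp=0$ for $\tau<t<T$. By Proposition \ref{lyapunov}, the two limit equations have the same coefficient $\bar\bG$. For $\tau=0$ this includes $h_1=\tilde h_1$.

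Now let $\varphi$ be as in \eqref{adjoint}. The variable $\sum_ja_j\ip{\bw(t_j)-\E\bw(t_j)}\bp$ is the sum of $\ip{\bu(\tau)-\E\bu(\tau)}{\varphi(\tau)}$ and an independent centered Gaussian variable. We have just shown that the variance of the latter is the same for both systems. Dividing by its characteristic function, we find that the characteristic functionals of $\bu(\tau)-\E\bu(\tau)$ and $\tilde\bu(\tau)-\E\tilde\bu(\tau)$ agree at $\varphi(\tau)$. These vectors are dense in $\cX$ by Lemma \ref{spectral}(c), so the two centered states have the same law.
\end{proof}

\begin{proposition}\label{marginals}
Suppose that two systems have the same $q,b_0,b_1,h_0,h_1$, and that $\bu(t)$ and $\tilde\bu(t)$ have the same law for every $t\in[0,T)$. Then $\Sigma=\tilde\Sigma$.
\end{proposition}

\begin{proof}
The initial laws agree by hypothesis. Put $F_1=\tilde f-f$ and $F_2=\tilde g^2-g^2$.

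\smallskip
\emph{Step 1: $F_1$ and $F_2$ vanish along the solution.} Let $\phi\in C_c^\infty(0,1)$ and $\kappa\ne0$. Apply It\^o's formula to $e^{i\kappa\ip\bu\phi}$ and to $e^{i\kappa\ip{\tilde\bu}\phi}$, take expectations and subtract. Every expectation involves the state at one time only, so $\tilde\bu$ can be replaced by $\bu$. For $t_1<t_2<T$ we get
\begin{equation}\label{ito}
\E\int_{t_1}^{t_2}e^{i\kappa\ip{\bu(t)}\phi}\Big[\,i\ip{F_1(t,\cdot,u(t))}\phi-\frac\kappa2\ip{F_2(t,\cdot,u(t))}{\phi^2}\Big]\dd t=0 .
\end{equation}
Choose $\phi=\delta^{-1}\phi_0((\cdot-x)/\delta)$, where $\phi_0\in C_c^\infty(\R)$ has integral one and $x$ ranges over a compact interval $J\subset(0,1)$. As $\delta\to0$, for almost every $(\omega,t,x)$,
\[
\ip{\bu(t)}\phi\to u(t,x),\qquad\ip{F_1}\phi\to F_1(t,x,u(t,x)),\qquad
\delta\ip{F_2}{\phi^2}\to\|\phi_0\|_{L^2}^2F_2(t,x,u(t,x)),
\]
and the last two expressions stay uniformly bounded. Multiply \eqref{ito} by $\delta$, integrate over $x\in J$ and let $\delta\to0$. Since $t_1,t_2,J$ are arbitrary, it follows that
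\[
\E\big[e^{i\kappa u(t,x)}F_2(t,x,u(t,x))\big]=0
\]
for almost every $(t,x)$, first for all rational $\kappa\ne0$ and then, by continuity, for all $\kappa$. Uniqueness of the Fourier transform gives $F_2(t,x,u(t,x))=0$ almost surely. The second term in \eqref{ito} is therefore zero. The same argument without the factor $\delta$ gives $F_1(t,x,u(t,x))=0$ almost surely, for almost every $(t,x)$.

\smallskip
\emph{Step 2: $F_1$ and $F_2$ vanish at every level.} Put $F=|F_1|+|F_2|$, which is bounded and Lipschitz in $u$. Consider the countable family of controls $z=c1_I$, where $c$ is rational and $I\subset(0,T)$ is a rational interval, with left endpoint $\tau$. By Girsanov's theorem the laws of $\bu^z$ and $\bu$ are equivalent. Hence $F(t,x,u^z(t,x))=0$ almost surely, for almost every $(t,x)$.

The process $\bu^z-\bu-\psi^z$ has the form considered in Lemma \ref{conv}, starting at $\tau$, with $K$ independent of $z$. By part (c) of that lemma, for almost every $(t,x)$ and every $z$ in the family with $0<t-\tau\le1$,
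\[
\E\,F\big(t,x,u(t,x)+\psi^z(t,x)\big)\le C(t-\tau)^{1/4}.
\]
Fix such a point, with $x$ outside the exceptional set of Lemma \ref{spectral}(d). For every small $\delta>0$, the values $\psi^z(t,x)$ with $I\subset(t-\delta,t)$ are dense in $\R$. Thus $\E F(t,x,u(t,x)+y)\le C\delta^{1/4}$ for all $y\in\R$. Letting $\delta\to0$ and integrating in $y$, we obtain $\int_\R F(t,x,y)\dd y=0$. By continuity $F(t,x,\cdot)=0$. As $g,\tilde g\ge0$, this gives $f=\tilde f$ and $g=\tilde g$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\emph{(iv) implies (i) and (iii).} On every stochastic basis and for every control, $\bu^z+\theta$ solves the equation of $\Sigma^\theta$ and has the same value at $x=0$ as $\bu^z$.

\smallskip
\emph{(iii) implies (ii).} Let $\hat z$ be deterministic with $|\hat z|\le\varepsilon$. Let $\Phi$ be a bounded Lipschitz function of finitely many values of the path, and put $\ell_n(t,z)=n|z-\hat z(t)|^2$. For an admissible $z$ write $\delta^2=\E\int_0^T|z-\hat z|^2\dd t$. By \eqref{stability}, its cost is at least
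\[
\E\Phi(v_0^{\hat z})+n\delta^2-C\delta\ \ge\ \E\Phi(v_0^{\hat z})-\frac{C^2}{4n},
\]
while the cost of $\hat z$ is $\E\Phi(v_0^{\hat z})$. So $\mathcal V_\Sigma(\ell_n,\Phi)\to\E\Phi(v_0^{\hat z})$, and $\mathcal V_\Sigma$ determines the law of $v_0^{\hat z}$.

\smallskip
\emph{(ii) implies (i).} For bounded deterministic $z$ and bounded measurable $\Phi$, Girsanov's theorem gives
\begin{equation}\label{girsanov}
\E\Phi(v_0^z)=\E\Big[\Phi(v_0)\exp\Big(\int_0^Tz\dd V_0-\frac12\int_0^Tz^2\dd t\Big)\Big].
\end{equation}
The function $\kappa\mapsto\E[\Phi(v_0)\exp(\kappa\int_0^Tz\dd V_0)]$ is entire. By (ii) and \eqref{girsanov} it is the same for both systems when $\kappa$ is real and small, and hence also at $\kappa=i$. Letting $z$ range over step functions gives (i).

\smallskip
\emph{(i) implies (iv).} By \eqref{girsanov} the hypothesis of Proposition \ref{states} holds. Let $\theta$ be the gauge it provides. Proposition \ref{marginals}, applied to $\Sigma^\theta$ and $\tilde\Sigma$, shows that these two systems coincide.

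\smallskip
Finally, assume (iv) and $f(\cdot,\cdot,0)=\tilde f(\cdot,\cdot,0)$. Then $\sigma=f(t,x,0)-f(t,x,-\theta)$, so $|\sigma|\le C|\theta|$. Extend $\theta$, $\sigma$ and $q$ by zero to $x\in(-1,0]$. Test \eqref{gauge} against restrictions of functions in $C_c^\infty(-1,1)$. Since $\ip\theta\bp=0$, we get
\[
\partial_t\theta-\partial_x^2\theta=\sigma-q\theta\qquad\text{in }(0,T)\times(-1,1).
\]
By (UC), $\theta$ vanishes there, and so $\sigma=0$. Thus $\ip{\theta(0)}{S_t\bp}=0$ for $t\le T$. Lemma \ref{spectral}(c) gives $\theta(0)=0$, whence $\theta=0$. \qed

\begin{remark}\rm
The noise is what allows small controls to reveal the coefficients at all levels. If all noises are removed, $\bu(0)=0$ and $|z|\le\varepsilon$, then $\|u^z\|_\infty$ is bounded by Lemma \ref{spectral}(b). The values of $f$ for large $|u|$ then have no effect on the record.
\end{remark}

\section{Stochastic control with boundary observation}

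In this section all systems are autonomous, and we write $\vartheta=(q,b_0,b_1,h_0,h_1,f,g)$.

Fix a countable family $(\Phi_j)$ which separates the probability measures on $C([0,\infty);\R^2)$. We take each $\Phi_j$ to be a bounded Lipschitz function of the values of the path at finitely many times in $[0,m_j]$, where $m_j$ is a positive integer. Let $\Pi_j^\vartheta(\bw)=\E\Phi_j(V_0,v_0)$ for the uncontrolled equation started at $\bw\in\cX$. This function is bounded, and it is continuous by \eqref{stability}. For a law $\pi$ on $\cX$ with finite second moment, put
\[
\mathcal I(\vartheta,\pi)=\big(\pi(\Pi_j^\vartheta)\big)_{j\ge1}\in\R^{\mathbb N}.
\]
By Theorem \ref{main}, if $f(\cdot,0)=\tilde f(\cdot,0)$, then
\begin{equation}\label{injective}
\mathcal I(\vartheta,\pi)=\mathcal I(\tilde\vartheta,\tilde\pi)\quad\Longrightarrow\quad\vartheta=\tilde\vartheta\ \text{ and }\ \pi=\tilde\pi .
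\end{equation}

For a bounded predictable control define
\[
Z_j(t)=\frac{L(t+m_j)}{L(t)}\ \Phi_j\big(Y(t+\cdot)-Y(t),\ v_0^z(t+\cdot)\big).
\]
Under the probability with density $L(t+m_j)/L(t)$, the increments of $(W,Y,V_1)$ on $[t,t+m_j]$ are those of a cylindrical Wiener process, and $\bu^z$ solves the uncontrolled equation driven by it. Uniqueness in law and the boundedness of $z$ give
\begin{equation}\label{predict}
\E[Z_j(t)\,|\,\cF_t]=\Pi_j^\vartheta(\bu^z(t)),\qquad\E[Z_j(t)^2\,|\,\cF_t]\le C_j .
\end{equation}
We shall also use the weakly compact sets of laws $\cK_M=\{\pi:\int|\bw|_*^2\,\pi(\mathrm d\bw)\le M\}$.

\subsection*{Proof of Theorem \ref{single}}

Write $\bu^z(n)=S_1\bu^z(n-1)+\eta_n$. We apply Lemma \ref{conv}(a) conditionally on events in $\cF_{n-1}$, with the control included in $\alpha$, and get $\E[\,|\eta_n|_*^4\,|\,\cF_{n-1}]\le C$. By the law of large numbers for martingale differences, the averages of $|\eta_n|_*^2$ are almost surely bounded. Moreover $|\bu^z(1)|_*<\infty$ and $|S_1\bw|_*\le e^{-\lambda_1}|\bw|_*$, so
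\[
|\bu^z(n)|_*^2\le e^{-\lambda_1}|\bu^z(n-1)|_*^2+C|\eta_n|_*^2,\qquad n\ge2 .
\]
Summing over $n$, we see that almost surely all the empirical measures $\hat\pi_N=N^{-1}\sum_{n=1}^N\delta_{\bu^z(n)}$ lie in one set $\cK_M$, with $M$ random.

Consider the vectors
\[
A_N=\Big(\frac1N\sum_{n=1}^NZ_j(n)\Big)_{j\ge1}\in\R^{\mathbb N},
\]
which are functions of the path $(Y,v_0^z,L)$. By \eqref{predict}, along each residue class of $n$ modulo $m_j$, the variables $Z_j(n)-\Pi^\vartheta_j(\bu^z(n))$ are martingale differences bounded in $L^2$. Hence $A_N-\mathcal I(\vartheta,\hat\pi_N)\to0$ coordinatewise, almost surely. By compactness of $\cK_M$, the sequence $(A_N)$ has limit points, and all of them belong to
\[
\mathcal C_\vartheta=\{\mathcal I(\vartheta,\pi):\ \pi\text{ has a finite second moment}\}.
\]
By \eqref{injective}, the sets $\mathcal C_\vartheta$ are pairwise disjoint as $\vartheta$ ranges over the coefficients with $f(\cdot,0)=0$. Define $\mathcal R$ to be $\vartheta$ on the paths for which the set of limit points of $(A_N)$ is a nonempty subset of $\mathcal C_\vartheta$, and define it arbitrarily on the other paths. \qed

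\subsection*{Proof of Theorem \ref{filter}}

We follow \cite[Section 4]{vH}, adding the weight $L$ to account for the control. The density $\Lambda=\mathrm d\PP/\mathrm d\PP'$ is $\cF_0$-measurable. So under $\PP$ the process $\bu^z$ solves the same equation with initial law $\nu$, and \eqref{predict} holds under both probabilities. Therefore
\[
\pi_t(\Pi_j^\vartheta)=\E[Z_j(t)\,|\,\cY_t],\qquad\pi'_t(\Pi_j^\vartheta)=\E'[Z_j(t)\,|\,\cY_t].
\]
Put $\Lambda_t=\E'[\Lambda\,|\,\cY_t]$ for $t\le\infty$. If $Z$ is $\cY_\infty$-measurable and $|Z|\le r$, Bayes' formula gives
\[
\E\big|\E[Z\,|\,\cY_t]-\E'[Z\,|\,\cY_t]\big|=\E'\big|\E'[Z(\Lambda_\infty-\Lambda_t)\,|\,\cY_t]\big|\le r\,\E'|\Lambda_\infty-\Lambda_t|,
\]
and the right side tends to zero by martingale convergence. The variable $Z_j(t)$ is $\cY_\infty$-measurable, since $z$ is $(\cY_t)$-predictable. By \eqref{predict}, truncating it at level $r$ changes each of its two conditional expectations by at most $C_j/r$. Letting $t\to\infty$ and then $r\to\infty$, we obtain
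\begin{equation}\label{merge}
\E\big|\pi_t(\Pi_j^\vartheta)-\pi_t'(\Pi_j^\vartheta)\big|\to0\qquad\text{for every }j .
\end{equation}

By Lemma \ref{conv}(a), the expectation of $|\bu^z(t)|_*^2$ is bounded for $t\ge1$ under both probabilities. Hence $\PP(\pi_t\notin\cK_M)+\PP'(\pi_t'\notin\cK_M)\le C/M$. Fix $\delta>0$. As $\PP\ll\PP'$, we can choose $M$ so that, for every $t\ge1$, both $\pi_t$ and $\pi_t'$ lie in $\cK_M$ with $\PP$-probability at least $1-\delta$.

On the compact set $\cK_M$ the map $\mathcal I(\vartheta,\cdot)$ is continuous, and it is injective by \eqref{injective} with $\tilde\vartheta=\vartheta$. So on $\cK_M$ the quantity $\pi(\varphi)$ is a uniformly continuous function of $\mathcal I(\vartheta,\pi)$. Together with \eqref{merge} this gives
\[
\limsup_{t\to\infty}\E|\pi_t(\varphi)-\pi_t'(\varphi)|\le2\delta\|\varphi\|_\infty ,
\]
and $\delta$ is arbitrary. \qed

\begin{remark}\rm
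The three theorems are qualitative: we obtain no stability estimate and no rate of convergence. The boundedness of $f$ and $g$ is essential in Section 3, so polynomial reaction terms and the coefficient $g(u)=u$ are not covered. We also do not know whether the law of $v_0$ alone, with no control and no record of the input, determines the system up to a gauge.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AB} S. Avdonin, J. Bell, \emph{Determining a distributed parameter in a neural cable model via a boundary control method}, J. Math. Biol. \textbf{67} (2013), 123--141.

\bibitem{BD} D. Blackwell, L. Dubins, \emph{Merging of opinions with increasing information}, Ann. Math. Statist. \textbf{33} (1962), 882--886.

\bibitem{BCM} S. Bonaccorsi, F. Confortola, E. Mastrogiacomo, \emph{Optimal control of stochastic differential equations with dynamical boundary conditions}, J. Math. Anal. Appl. \textbf{344} (2008), 667--681; arXiv:0704.0524.

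\bibitem{BV} V. Borkar, P. Varaiya, \emph{Adaptive control of Markov chains, I: Finite parameter set}, IEEE Trans. Automat. Control \textbf{24} (1979), 953--957.

\bibitem{Cho} C. Chong, \emph{High-frequency analysis of parabolic stochastic PDEs}, Ann. Statist. \textbf{48} (2020), 1143--1167.

\bibitem{CS} I. Chueshov, B. Schmalfuss, \emph{Parabolic stochastic partial differential equations with dynamical boundary conditions}, Differential Integral Equations \textbf{17} (2004), 751--780.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \textbf{Ergodicity for infinite dimensional systems}, Cambridge University Press, 1996.

\bibitem{FT} M. Fuhrman, G. Tessitore, \emph{Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control}, Ann. Probab. \textbf{30} (2002), 1397--1465.

\bibitem{HT} F. Hildebrandt, M. Trabs, \emph{Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations}, Stochastic Process. Appl. \textbf{162} (2023), 171--217.

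\bibitem{Isa} V. Isakov, \emph{On uniqueness in inverse problems for semilinear parabolic equations}, Arch. Rational Mech. Anal. \textbf{124} (1993), 1--12.

\bibitem{KLL} Y. Kian, T. Liimatainen, Y.-H. Lin, \emph{On determining and breaking the gauge class in inverse problems for reaction-diffusion equations}, arXiv:2303.16115.

\bibitem{KU} Y. Kian, G. Uhlmann, \emph{Recovery of nonlinear terms for reaction diffusion equations from boundary measurements}, Arch. Ration. Mech. Anal. \textbf{247} (2023); arXiv:2011.06039.

\bibitem{LZ} Q. L\"u, X. Zhang, \emph{Inverse problems for stochastic partial differential equations: some progresses and open problems}, Numer. Algebra Control Optim. \textbf{14} (2024).

\bibitem{SS} J.-C. Saut, B. Scheurer, \emph{Unique continuation for some evolution equations}, J. Differential Equations \textbf{66} (1987), 118--139.

\bibitem{Sim} B. Simon, \emph{A new approach to inverse spectral theory, I. Fundamental formalism}, Ann. of Math. \textbf{150} (1999), 1029--1057.

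\bibitem{Sun} Z. Sun, \emph{An inverse boundary-value problem for semilinear elliptic equations}, Electron. J. Differential Equations \textbf{2010}, no. 37.

\bibitem{Sus} H. J. Sussmann, \emph{Existence and uniqueness of minimal realizations of nonlinear systems}, Math. Systems Theory \textbf{10} (1977), 263--284.

\bibitem{TvH} X. T. Tong, R. van Handel, \emph{Conditional ergodicity in infinite dimension}, Ann. Probab. \textbf{42} (2014), 2243--2313.

\bibitem{vH} R. van Handel, \emph{Observability and nonlinear filtering}, Probab. Theory Related Fields \textbf{145} (2009), 35--74.

\bibitem{Wie} N. Wiener, \textbf{Nonlinear problems in random theory}, MIT Press, 1958.

\bibitem{ZS} G. Zames, N. A. Shneydor, \emph{Dither in nonlinear systems}, IEEE Trans. Automat. Control \textbf{21} (1976), 660--667.

\end{thebibliography}
\end{document}
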